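\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithmic,algorithm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title{Sparse Volterra and Polynomial Regression:\\ A Square-Root Law for Samples and Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Volterra or polynomial model of order $P$ in $L$ variables has about $M=L^P$ coefficients. If only $s$ of them are nonzero, $\ell_1$-based estimators need few samples, but they still process all $M$ regressors. This paper studies how much of that computation can be saved. For every $1\le r\le P$, an estimator is developed that uses $s^{O(P/r)}$ samples and $L^r s^{O(P/r)}$ operations, up to logarithmic factors and constants depending on $P$. It needs no assumption on the coefficient magnitudes, works from a single Volterra record, and is exact on noiseless data. Under Gaussian noise of any fixed variance, this trade-off is proved optimal among statistical query algorithms, up to absolute constants in the exponents. The statistical query complexity of sparse polynomial regression is therefore $\exp\Theta(\sqrt{\log s\,\log M})$, which is $L^{\Theta(\sqrt P)}$ for $s=L$. In particular, no such algorithm has cost $C_P\,\mathrm{poly}(L,s)$, even for white Gaussian input. The lower bound comes from a construction of sparse polynomials whose noisy output is almost independent of any $r$ of their inputs.
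\end{abstract}

\section{Introduction}
Polynomial expansions are a standard description of nonlinear channels, of neural responses, and of interactions among genes \cite{MS}, \cite{KG}. Their drawback is their size, since a model of order $P$ in $L$ variables has $M=\binom{L+P}{P}$ coefficients. Kekatos and Giannakis \cite{KG} proposed sparsity as the remedy. They showed that an $s$-sparse second-order Volterra filter can be recovered from $O(s^2\log L)$ samples, and an $s$-sparse quadratic or multilinear regression model from $O(s\log^4L)$ samples. The latter bound rests on \cite{Ra}; see \cite{HR} for later progress on the logarithmic factors.

These results settle, up to logarithms, how many regression samples suffice. They leave the computation untouched, because the Lasso and its relatives visit all $M$ columns of the regression matrix. Fast matrix multiplication speeds up such searches, but the exponent stays proportional to $P$ \cite{Va}. This cost is an obstacle to the genome-scale studies envisioned in \cite{KG}. Whether the sample size of compressed sampling is compatible with time polynomial in $L$ is raised, for binary inputs, in \cite{KSDK}.

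The closest earlier work is that of Andoni, Panigrahy, Valiant, and Zhang \cite{APVZ}. For Gaussian and uniform inputs, they correlate the \emph{squared} output with orthogonal polynomials, and thereby grow a term of the expansion one variable at a time. Squared responses are also used to screen pairwise interactions \cite{FKLL}, and a single monomial can be learned by taking logarithms \cite{ADHV}. The guarantee of \cite{APVZ} is summarized, in its abstract and in later work such as \cite{CM}, as a running time of the form $C_P\,\mathrm{poly}(L,s)$. This suggests that sparsity removes the computational curse of dimensionality altogether. The present paper shows that, for a broad class of algorithms, it replaces the exponent $P$ by $\sqrt P$ and no less.

The models and the measure of cost are specified in Section~\ref{sec:problem}. The first contribution, in Section~\ref{sec:est}, is an estimator that searches over $r$ variables at a time. It takes the use of squared outputs from \cite{APVZ}, and its outer loop is orthogonal matching pursuit \cite{Tr}. The new step is to estimate the output power that would result if some inputs were amplified. This yields $s^{O(P/r)}$ samples and $L^rs^{O(P/r)}$ operations.

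The second and main contribution is a matching lower bound (Section~\ref{sec:lower}). Sparse polynomials are constructed in which many small terms cancel the dependence of the output on any $r$ inputs, up to an error $s^{-\Omega(P/r)}$. The passage from such near-independence to a bound on statistical query (SQ) algorithms \cite{Ke} follows a known pattern \cite{FPV}, \cite{DKS}, \cite{JMS}. What is new is that sparse polynomials of bounded order can have this property.

It follows that the summary $C_P\,\mathrm{poly}(L,s)$, with an exponent independent of $P$, cannot hold for any estimator based on approximate correlations when the coefficients are unrestricted. The lower bound says nothing against guarantees whose exponent grows with $P$, or which depend on the ratio of the largest to the smallest coefficient.

\emph{Notation:} For a multi-index $\ba$, let $|\ba|:=\sum_i a_i$ and $|\ba|_{\cT}:=\sum_{i\in\cT}a_i$. The variables of $\ba$ are the $i$ with $a_i>0$. The subvector of $\bx$ indexed by $\cT$ is $\bx_{\cT}$, and $\|q\|:=(\E[q^2])^{1/2}$. Multiplicative constants, including those in $O(\cdot)$, may depend on $P$ and on the laws of the input and the normalized noise. From Section~\ref{sec:lower} on, they may also depend on the noise level $\sigma$. Constants in exponents are absolute.

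\section{Problem Formulation: Models and Cost}\label{sec:problem}

\subsection{Volterra and Polynomial Regression Models}
The observations are
\begin{equation}\label{eq:model}
y(n)=f(\bx(n))+v(n),\qquad n=1,\ldots,N
\end{equation}
where $f$ is a polynomial of order at most $P$ in $L\ge2$ variables. In polynomial regression, the vectors $\bx(n)$ are independent. In the Volterra model, $\bx(n)=[x(n)~\cdots~x(n-L+1)]^T$ is a window of a single input sequence. The following are assumed throughout.
\begin{description}
\item[(as1)] The scalar inputs are independent and have a common known density, which is symmetric, sub-Gaussian, and of unit variance.
\item[(as2)] $v(n)=\sigma v_0(n)$, where the $v_0(n)$ are i.i.d., sub-Gaussian, of zero mean and unit variance, and independent of the input.
\end{description}
Gaussian inputs satisfy (as1), and so do the uniform inputs of \cite{KG} after scaling.

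Let $\phi_0,\phi_1,\ldots$ be the orthonormal polynomials of the input law, and let $\phi_{\ba}(\bx):=\prod_i\phi_{a_i}(x_i)$. A monomial of order at most $P$ is a combination of at most $2^P$ of the $\phi_{\ba}$, and conversely. Sparsity in the two bases thus agrees up to a constant factor, which affects none of the results. Henceforth, $f$ is called $s$-sparse if it is a combination of at most $s$ of the $\phi_{\ba}$.

\subsection{Statistical Queries}
Lower bounds on the running time of arbitrary algorithms are beyond present techniques. The SQ model \cite{Ke} covers algorithms that use the data only through approximate averages, such as correlations, moments, and gradients.

\begin{definition}[SQ estimator]
An SQ estimator with tolerance $\tau\in(0,1]$ adaptively chooses $Q\ge1$ functions $q(\bx,y)$ with values in $[-1,1]$. For each, it receives a number within $\tau$ of $\E[q(\bx,y)]$. Its \emph{cost} is $Q/\tau^2$. It is \emph{successful} if, for every $s$-sparse $f$ with $\|f\|\le1$ and every admissible way of answering, its output satisfies $\|\hat f-f\|\le1/2$ with probability at least $2/3$.
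\end{definition}
An average over $\tau^{-2}$ samples has accuracy about $\tau$. Hence $\tau^{-2}$ stands for the sample size, and the cost stands for the running time.

\subsection{A Motivating Example}\label{subsec:example}
If $f$ is multilinear, then $\E[f^2\prod_{i\in\cT}(x_i^2-1)]$ is proportional to the total energy of the terms containing $\cT$. No cancellation occurs, and a large term can be traced one variable at a time. Powers of the inputs change this. For Gaussian inputs and small $\delta$, consider
\[
f(\bx)=\delta x_1x_2+u(x_1)\,x_3
\]
where $u$ is the Taylor polynomial of $\sqrt{1-\delta^2x_1^2}$ of degree $2t$. Given $x_1$, the output is Gaussian with zero mean and variance $1+O(\delta^{2t+2})$. Thus $x_1$ is almost invisible, although it occurs in a term of size $\delta$. Here $x_3$ remains easy to find. In Section~\ref{sec:lower}, all variables will hide one another simultaneously.

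\section{Fast Estimation of Sparse Expansions}\label{sec:est}

\subsection{Virtual Amplification of the Input}
Multiplying the inputs in a set $\cT$ by a gain $\lambda\ge1$ emphasizes the terms that contain them. The input cannot be changed, but the resulting output power can be inferred from the data. To this end, define
\[
\psi_{\cT}(\bx):=\sum_{\bc}\E[\phi_{\bc}(\lambda\bx)]\;\phi_{\bc}(\bx)
\]
where the sum is over all $\bc$ with $|\bc|\le2P$ and variables in $\cT$. Note that $\E[\psi_{\cT}]=1$. For $|\cT|\le3P$, the absolute values of the coefficients of $\psi_{\cT}$ sum to $O(\lambda^{2P})$.

\begin{lemma}\label{le:amp}
There is a constant $K\ge1$ such that, for all $\lambda\ge1$, $|\cT|\le3P$, and $\rho=\sum_{|\ba|\le P}\theta_{\ba}\phi_{\ba}$,
\[
K^{-1}W_{\cT}\le\E[\rho^2\psi_{\cT}]\le KW_{\cT},\qquad\text{where}\quad W_{\cT}:=\sum_{\ba}\theta_{\ba}^2\lambda^{2|\ba|_{\cT}}.
\]
\end{lemma}
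\begin{IEEEproof}
By orthonormality, $\E[q\psi_{\cT}]=\E[q(\lambda\bx_{\cT})]$ for every polynomial $q(\bx_{\cT})$ of degree at most $2P$. Taking $q=\E[\rho^2\,|\,\bx_{\cT}]$ gives $\E[\rho^2\psi_{\cT}]=\E[\rho(\lambda\bx_{\cT},\bx_{\cT^c})^2]$.

Suppose first that $\rho$ depends only on $\bx_{\cT}$, and let $h_{\ba}$ be its monomial coefficients. By equivalence of norms in bounded dimension, $\E[\rho(\lambda\bx_{\cT})^2]$ is within a constant factor of $\sum h_{\ba}^2\lambda^{2|\ba|}$. Each $h_{\ba}$ is a fixed linear combination of the $\theta_{\bb}$ with $|\bb|\ge|\ba|$, and conversely. Since $\lambda\ge1$, this sum is within a constant factor of $W_{\cT}$. In general, write $\rho=\sum_{\bb}\rho_{\bb}(\bx_{\cT})\phi_{\bb}(\bx_{\cT^c})$ and add the bounds for the $\rho_{\bb}$.
\end{IEEEproof}

Some term of an $s$-sparse polynomial carries a fraction $1/s$ of its power. Amplifying $r$ variables of that term multiplies its power by at least $\lambda^{2r}$, so a gain of order $s^{1/r}$ makes it stand out. The price is that sampling errors grow by $\lambda^{2P}$. This is the source of the trade-off.

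\subsection{The Estimator and Its Guarantee}
Let $\E_N$ denote the average over the $N$ samples. Given a current estimate $\hat f$, define
\[
\hat\Gamma_{\cT}:=\E_N[(y-\hat f)^2\psi_{\cT}],\qquad \hat\theta_{\ba}:=\E_N[(y-\hat f)\phi_{\ba}].
\]

\begin{algorithm}[h]
\caption{Amplified matching pursuit with search width $r$}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\lambda=(8K^2s)^{1/r}$, $\Omega=\emptyset$, and $\hat f=0$.
\FOR{$s$ rounds}
\STATE Set $\cT=\emptyset$.
\FOR{$\lfloor2P/r\rfloor+1$ steps}
\STATE Add at most $r$ elements to $\cT$ so as to maximize $\hat\Gamma_{\cT}$.
\ENDFOR
\STATE Among the $\ba\notin\Omega$ with $|\ba|\le P$ and at most $r$ variables outside $\cT$, if any, add to $\Omega$ one that maximizes $|\hat\theta_{\ba}|$.
\STATE Let $\hat f$ be a least-squares fit of the data by $\{\phi_{\ba}\}_{\ba\in\Omega}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Fast estimation]\label{th:upper}
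Consider either the regression or the Volterra model. Let $1\le r\le P$ and $\epsilon,\zeta\in(0,1]$. Put $\nu=1$ if the input and noise are bounded, and $\nu=4P+3$ otherwise. If
\[
N\ge C\,s^{4P/r}\,(s+\epsilon^{-2})^2\log^{\nu}(L/\zeta)
\]
then, with probability at least $1-\zeta$, Algorithm~\ref{alg} attains $\|\hat f-f\|\le\epsilon\sigma$ for every $s$-sparse $f$ simultaneously. It uses $O(N(sL^r+s^3))$ arithmetic operations. In particular, recovery is exact when $\sigma=0$.
\end{theorem}
\begin{IEEEproof}
Set $\eta:=c\lambda^{-2P}/(s+\epsilon^{-2})$ for a sufficiently small constant $c>0$.

\emph{Sampling errors.} Consider the products $Z=v_0^j\phi_{\ba}\phi_{\bb}\phi_{\bc}$ with $j\le2$, $|\ba|,|\bb|\le P$, and $|\bc|\le2P$. There are at most $3(L+1)^{4P}$ of them, and each involves at most $4P$ inputs. In the Volterra model, $Z(n)$ therefore shares an input sample with at most $16P^2$ other $Z(n')$. As in \cite{KG}, coloring this dependency graph splits the sum over $n$ into $O(1)$ sums of independent terms.

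Symmetrization and Khintchine's inequality then give $\|\E_N[Z]-\E[Z]\|_{L^t}\le C\sqrt{t/N}\,\|Z\|_{L^t}\le C\sqrt{t^{\nu}/N}$ for $t\ge2$. Take $t=\log(3(L+1)^{4P}/\zeta)$. By Markov's inequality and the union bound, all these averages are within $\eta$ of their means with probability at least $1-\zeta$. The rest of the proof is deterministic.

At any stage, the residual $\rho:=f-\hat f=\sum\theta_{\ba}\phi_{\ba}$ has at most $2s$ terms. Let $V:=\sqrt{2s}\,\|\rho\|+\sigma$, which bounds $\sum|\theta_{\ba}|+\sigma$. Expanding the averages gives
\begin{equation}\label{eq:errors}
|\hat\theta_{\ba}-\theta_{\ba}|\le\eta V,\qquad
\big|\hat\Gamma_{\cT}-\sigma^2-\E[\rho^2\psi_{\cT}]\big|\le C\eta\lambda^{2P}V^2
\end{equation}
for $|\cT|\le3P$, which covers every set examined. Least squares makes $\hat\theta_{\ba}=0$ on $\Omega$, so
\begin{equation}\label{eq:fit}
|\theta_{\ba}|\le\eta V\quad\text{for }\ba\in\Omega.
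\end{equation}

\emph{One round.} Suppose that $\|\rho\|>\epsilon\sigma/2$, so that $V^2\le8(s+\epsilon^{-2})\|\rho\|^2$. Since $W_{\cT}\ge\|\rho\|^2$, Lemma~\ref{le:amp} and \eqref{eq:errors} yield
\[
W_{\cT}/(2K)\le\hat\Gamma_{\cT}-\sigma^2\le2KW_{\cT}.
\]
Hence each inner step maximizes $W_{\cT}$ to within a factor $4K^2$.

At the start of an inner step, let $\ba$ index the largest summand of $W_{\cT}$. That summand is at least $W_{\cT}/(2s)$, and so
\begin{equation}\label{eq:heavy}
|\theta_{\ba}|\ge\frac{\|\rho\|}{\sqrt{2s}\,\lambda^{P}}>2\eta V.
\end{equation}
If $\ba$ has more than $r$ variables outside $\cT$, adding $r$ of them would multiply $W_{\cT}$ by at least $\lambda^{2r}/(2s)$. The step actually taken then multiplies it by at least $\lambda^{2r}/(8K^2s)=\lambda^r$. This cannot happen in all $\lfloor2P/r\rfloor+1$ steps, because $\|\rho\|^2\le W_{\cT}\le\lambda^{2P}\|\rho\|^2$.

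Thus some $\ba$ satisfying \eqref{eq:heavy} has at most $r$ variables outside the final $\cT$. By \eqref{eq:fit} it is not in $\Omega$, and by \eqref{eq:errors} it has $|\hat\theta_{\ba}|>\eta V$. The selected index $\bb$ therefore has $|\hat\theta_{\bb}|>\eta V$, and hence $\theta_{\bb}\ne0$. As $\bb\notin\Omega$, it is a term of $f$ not found before.

\emph{Conclusion.} Let $u$ be the norm of the part of $f$ outside $\Omega$. It never increases, and $u\le\|\rho\|$. Either $\|\rho\|\le\epsilon\sigma/2$ at the start of some round, or every round finds a new term of $f$. In both cases $u\le\epsilon\sigma/2$ at the end. By \eqref{eq:fit},
\[
\|\rho\|\le u+\sqrt s\,\eta V\le\epsilon\sigma/2+\|\rho\|/4+\epsilon\sigma/4
\]
which gives $\|\rho\|\le\epsilon\sigma$. Each round computes $O(L^r)$ averages and one least-squares fit of cost $O(Ns^2)$.
\end{IEEEproof}

For $r=1$ the running time is nearly linear in $L$, but the sample size is $s^{O(P)}$. For $r=P$ the sample size is polynomial in $s$, but all $M$ regressors are visited. For $s=L$ and $r\approx2\sqrt P$, the running time is $L^{4\sqrt P+O(1)}$, whereas both extremes give $L^{\Theta(P)}$.

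\section{Limits of Fast Estimation}\label{sec:lower}
From now on, the noise is Gaussian with a fixed, arbitrarily small $\sigma>0$. Its density is denoted by $\varphi$.

\subsection{Sparse Polynomials That Hide Their Variables}
Let $p(y)$ be the density of the output, and $p(y|\bx_{\cT})$ its conditional density. The following theorem is the core of the paper, and involves no model of computation. It is proved in the Appendix.

\begin{theorem}[Hiding polynomials]\label{th:hide}
Let $1\le r\le P/8$. For every sufficiently large integer $m$, there is a polynomial $f$ of order at most $P$, with $O(m^2)$ variables and $O(m^{3r+1})$ terms, such that $\E[f]=0$, $\|f\|=1$, and
\begin{equation}\label{eq:hide}
\E\int\big|p(y|\bx_{\cT})-p(y)\big|\,dy=O\big(m^{-(P-8r)/24}\big)\qquad\text{for all }|\cT|\le r.
\end{equation}
\end{theorem}

The exponent of the sparsity depends only on $r$, while the exponent in \eqref{eq:hide} grows with $P$. The dependence of the output on any $r$ inputs can thus be made smaller than any fixed power of $1/s$.

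\subsection{A Lower Bound for Statistical Queries}

\begin{theorem}[Samples or time]\label{th:lower}
There is a constant $s_0$ such that the following holds for all integers $1\le r\le P/112$ and $s_0\le s\le L^r$. Every successful SQ estimator satisfies
\[
\tau<s^{-P/(250r)}\qquad\text{or}\qquad Q>\tau L^{r/4}.
\]
\end{theorem}
\begin{IEEEproof}
Suppose that both inequalities fail. Take $f$ from Theorem~\ref{th:hide} with $m=\lfloor s^{1/(5r)}\rfloor$. For large $s$ it is $s$-sparse, and it has $n_0=O(m^2)=O(L^{2/5})$ variables. Place these at uniformly random distinct positions among the $L$ inputs. Let $\pi$ be the placement, $\mathcal I_\pi$ the set of positions, and $f_\pi$ the resulting polynomial. Let $\E_0$ refer to the law under which $\bx$ and $y$ are independent with the same marginals. This law does not depend on $\pi$.

Fix a query $q$, and put $q_y:=q(\cdot,y)$ and $k_y:=\varphi(y-f_\pi(\cdot))$. For a function $w$ of $\bx$, let
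\[
w_{\cU}:=\sum_{\cT\subseteq\cU}(-1)^{|\cU\setminus\cT|}\,\E[w\,|\,\bx_{\cT}]
\]
be its Hoeffding components, which are orthogonal and sum to $w$. The true mean of $q$ minus $\E_0[q]$ equals
\begin{equation}\label{eq:split}
\int\sum_{\emptyset\ne\cU\subseteq\mathcal I_\pi}\E\big[q_y\,(k_y)_{\cU}\big]\,dy.
\end{equation}

Consider first the sets with $|\cU|\le r$. Here $(k_y)_{\cU}$ is a signed sum of the differences $p(y|\bx_{\cT})-p(y)$ over $\cT\subseteq\cU$. By \eqref{eq:hide} and $56r\le P/2$, these sets contribute in total
\[
O\big(m^{2r-(P-8r)/24}\big)=O\big(m^{-P/48}\big)=O\big(s^{-P/(240r)}\big)
\]
which is at most $\tau/2$ for large $s$.

The remaining sets contribute at most $\int D_\pi(y)\|k_y\|\,dy$, where
\[
D_\pi(y)^2:=\sum_{\cU\subseteq\mathcal I_\pi,\ |\cU|>r}\|(q_y)_{\cU}\|^2.
\]
A fixed $\cU$ lies in $\mathcal I_\pi$ with probability at most $(n_0/L)^{|\cU|}$, and $\|q_y\|\le1$. So the mean of $D_\pi(y)^2$ over $\pi$ is at most $(n_0/L)^{r+1}$. Moreover, $\|k_y\|^2\le p(y)/\sigma$, and $\int\sqrt{p(y)}\,dy=O(1)$ by the Cauchy--Schwarz inequality with weight $1+y^2$. The mean of this contribution over $\pi$ is therefore $O(L^{-3(r+1)/10})$. By Markov's inequality, \eqref{eq:split} exceeds $\tau$ in absolute value with probability $O(\tau^{-1}L^{-3(r+1)/10})$.

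Now answer each query by $\E_0[q]$ whenever this is admissible. Fix the internal randomness of the estimator, and consider its run when all the answers are $\E_0[q]$. The queries and the output $\hat f$ of that run do not depend on $\pi$. Since $Q\le\tau L^{r/4}$, the actual run coincides with it except with probability $O(L^{-3/10})$.

Finally, $\|\hat f-f_\pi\|\le1/2$ requires $\|\hat f\|\le3/2$ and $\E[\hat ff_\pi]\ge1/2$. As $f_\pi$ has zero mean and unit norm, the latter implies $\sum_{\emptyset\ne\cU\subseteq\mathcal I_\pi}\|\hat f_{\cU}\|^2\ge1/4$. By Markov's inequality again, this has probability at most $9n_0/L$. Because $L\ge s^{1/r}$ is large, the success probability averaged over $\pi$ is below $2/3$, a contradiction.
\end{IEEEproof}

\begin{remark}
In the Volterra model, a query might involve $B$ consecutive outputs and all their inputs. For fixed $B$ this does not help. If only lags divisible by $B$ are used, the $B$ outputs are independent regression samples. The proof then applies with $\lfloor L/B\rfloor$ positions, treating the $B$ inputs at each lag as one variable. The bound \eqref{eq:hide} is multiplied by $B$, and $\int\|k_y\|\,dy$ is raised to the power $B$.
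\end{remark}

\subsection{The Square-Root Law}

\begin{corollary}\label{co:law}
\begin{enumerate}
\item[(i)] Let $s_0\le s\le L$ and $\alpha,\omega\ge1$. If a successful SQ estimator has tolerance at least $s^{-\alpha}$ and cost at most $L^{\omega}$, then $\alpha\omega\ge P/1250$.
\item[(ii)] Fix $P\ge112$ and $\beta\in[1/P,P]$, and let $s=\lfloor L^\beta\rfloor$. For all large $L$, the least cost of a successful SQ estimator lies between $L^{\sqrt{P\beta}/900}$ and $L^{16\sqrt{P\beta}}$. It thus equals
\[
\exp\Theta\big(\sqrt{\log s\,\log M}\,\big).
\]
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
For (i), let $r=\lfloor4\omega\rfloor+1\le5\omega$. If $r>P/112$, the claim is immediate. Otherwise $Q\le\tau L^{r/4}$, and Theorem~\ref{th:lower} gives $\alpha>P/(250r)$.

For the lower bound in (ii), take $r=\min\{\lceil\sqrt{P\beta}\rceil,\lfloor P/112\rfloor\}$ and apply Theorem~\ref{th:lower} with sparsity $\min\{s,L^r\}$. Then $r\ge\sqrt{P\beta}/224$ and $P\min\{\beta,r\}/r\ge\sqrt{P\beta}/2$. The cost is at least $\max\{\tau^{-2},Q/\tau\}$, so either alternative gives the claim.

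For the upper bound, run Algorithm~\ref{alg} with $\epsilon=\min\{1,1/(2\sigma)\}$, using queries in place of sample averages. In place of least squares, take the coefficients of $\hat f$ to be the answers for $\E[y\phi_{\ba}]$, $\ba\in\Omega$. The analysis uses only \eqref{eq:errors} and \eqref{eq:fit}. These hold if the means of $y\phi_{\ba}$, $(y-\hat f)\phi_{\ba}$, and $(y-\hat f)^2\phi_{\bc}$ are known to within $\eta\min\{\sigma,\sigma^2\}$.

These variables have second moments $O(1)$ by Lemma~\ref{le:hyper} in the Appendix. After clipping them at $C/\eta$ and rescaling, a tolerance of order $\eta^2\asymp s^{-4P/r-2}$ suffices. There are $O(sL^r)$ queries, so the cost is $O(L^rs^{8P/r+5})$. For $r=\lceil\sqrt{P\beta}\rceil$, this is $O(L^{15\sqrt{P\beta}})$.
\end{IEEEproof}

Part (i) shows that an SQ estimator with sample size polynomial in $s$, as in compressed sampling, must have cost $M^{\Omega(1)}$. Part (ii) with $\beta=1$ rules out cost $C_P(Ls)^{C}$ for every absolute $C$ and every choice of the constants $C_P$.

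\section{Conclusions}
Sparsity reduces both the samples and the computation needed for Volterra and polynomial regression, but the two savings compete. A search over $r$ variables at a time succeeds with $s^{O(P/r)}$ samples. Among SQ algorithms this is optimal up to constants in the exponents, and the best balance costs $\exp\Theta(\sqrt{\log s\log M})$.

Three limitations should be noted. The lower bound concerns SQ algorithms, and deriving it for all algorithms from a standard hardness assumption remains open. It requires nonzero noise, as SQ bounds of this generality typically do \cite{VW}. Finally, it is asymptotic, and its constants are too weak to be informative for the small orders used in practice. The sharp constant in front of $\sqrt P$ is unknown.

\appendix
Two tools are developed first, and Theorem~\ref{th:hide} is proved afterwards. The plan is to build forms that are nearly Gaussian given all input magnitudes and any $r$ input signs. Products of these forms are added, with gains that depend slightly on the magnitudes. The gains are then tuned until the moments of the sum no longer reveal any $r$ inputs.

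Throughout, $\lambda:=m^{1/24}$ and $R:=P-8r$. Every polynomial below has degree bounded by a function of $P$ alone.

\begin{lemma}[Hypercontractivity; see \cite{OD}]\label{le:hyper}
Polynomials $q,q'$ of degree at most $d$, in any number of inputs, satisfy $\|qq'\|\le C_d\|q\|\,\|q'\|$.
\end{lemma}
\begin{IEEEproof}
The $L^4$ and $L^2$ norms are equivalent on univariate polynomials of degree at most $d$. Expanding the fourth power then gives a $\delta>0$ such that $\|a+\delta u\|_{L^4}\le\|a+u\|$, for all constants $a$ and all such $u$ of zero mean. This inequality tensorizes by Minkowski's inequality. Hence $\|q\|_{L^4}\le\delta^{-d}\|q\|$, and the Cauchy--Schwarz inequality completes the proof.
\end{IEEEproof}

Let $q^{[d]}$ be the projection of $q$ onto the span of $\{\phi_{\ba}:|\ba|=d\}$, and define
\[
\|q\|_*:=\sum_d\lambda^d\|q^{[d]}\|.
\]
A bound on this norm says that the high-degree part of $q$ is very small. Since $q^{[d]}q'^{[d']}$ has degree at most $d+d'$, Lemma~\ref{le:hyper} gives
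\begin{equation}\label{eq:algebra}
\|qq'\|_*=O(\|q\|_*\|q'\|_*).
\end{equation}
Call $q$ \emph{small} if $\|q\|_*=O(1/\lambda)$. By \eqref{eq:algebra}, a fixed polynomial without constant term, evaluated at small arguments, is small.

Call $q$ \emph{even} if it is even in each variable. Let $\Pi$ be the projection onto the span of the $\phi_{\ba}$ that have at least one and at most $r$ variables. Both $\Pi$ and truncation in degree are contractions for $\|\cdot\|$ and $\|\cdot\|_*$. They preserve evenness, because $\phi_j$ has the parity of $j$.

Let $\mathcal F_{\cT}$ be the $\sigma$-field generated by all the magnitudes $|x_i|$ and by the signs of $\bx_{\cT}$. Let $\gamma_j$ be the $j$-th moment of a standard Gaussian variable. The next lemma uses the expansion of sparse random hypergraphs, a familiar source of limited independence; see, e.g., \cite{MST}.

\begin{lemma}[A conditionally near-Gaussian form]\label{le:form}
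For large $m$, there is a multilinear form $g$ of degree $4r$, with $4rm$ variables and $m^r$ terms, that has the following property. For $j\le2P$ and $|\cT|\le r$, the moment $\E[g^j\,|\,\mathcal F_{\cT}]$ equals an even polynomial $G_j$ that does not depend on $\cT$. It vanishes for odd $j$, and $G_j-\gamma_j$ is small.
\end{lemma}
\begin{IEEEproof}
Split the variables into $4r$ blocks of size $m$, and let $H:=m^r$. Draw sets $\cS_1,\ldots,\cS_H$ independently, each by picking one variable uniformly from every block. We claim that, with positive probability,
\begin{description}
\item[(p1)] for $1\le t\le2P$, the symmetric difference of any $t$ of the sets has more than $r$ elements; and
\item[(p2)] $H^{-2}\sum_{e,e'}\binom{|\cS_e\cap\cS_{e'}|}{t}=O(m^{-t/4})$ for $1\le t\le4r$.
\end{description}
If $t$ sets violate (p1), their union has at most $(4rt+r)/2$ elements. At least $(4rt-r)/2$ of the $4rt$ picks then repeat an earlier pick, which has probability $O(m^{-2rt+r/2})$. The union bound over $H^t$ choices gives $O(m^{-rt+r/2})=o(1)$. The quantity in (p2) has mean at most $\binom{4r}{t}(m^{-r}+m^{-t})=O(m^{-t/4})$. By Markov's inequality, (p2) holds with probability at least $1/2$ for a suitable constant. This proves the claim.

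Fix such sets, write $X_e:=\prod_{i\in\cS_e}x_i$, and let $g:=H^{-1/2}\sum_eX_e$. Expand $g^j$. If some $X_e$ occurs in a product an odd number of times, then by (p1) some variable outside $\cT$ has an odd exponent. The conditional mean of that product is zero. So $\E[g^j\,|\,\mathcal F_{\cT}]$ is the $j$-th moment of $H^{-1/2}\sum_e\xi_e|X_e|$ with respect to independent uniform signs $\xi_e$.

The odd cumulants of this sum vanish, and its cumulant of order $2i$ is a constant multiple of
\[
Y_i:=H^{-i}\sum_eX_e^{2i}.
\]
Hence $G_j$ is a fixed polynomial in $Y_1,\ldots,Y_P$, whose value at $(1,0,\ldots,0)$ is $\gamma_j$. It remains to show that $Y_1-1$ and $Y_2,\ldots,Y_P$ are small.

For $i\ge2$, the polynomial $Y_i$ has degree $8ri$ and norm $O(H^{1-i})$. So $\|Y_i\|_*=O(\lambda^{r(24-16i)})=O(1/\lambda)$. For $Y_1$, write $X_e^2=\prod_{i\in\cS_e}(1+(x_i^2-1))$, and note that $x^2-1$ is a multiple of $\phi_2$. Thus $Y_1^{[0]}=1$, the components of odd degree vanish, and $\|Y_1^{[2t]}\|^2$ is a constant times the quantity in (p2). It follows that $\|Y_1-1\|_*=\sum_{t=1}^{4r}\lambda^{2t}\,O(\lambda^{-3t})=O(1/\lambda)$.
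\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:hide}]
\emph{Step 1: a family with adjustable moments.} Let $g_1,\ldots,g_{2P}$ be copies of $g$ on disjoint sets of variables, and let $G_{l,j}$ be the conditional moments of $g_l$. For a vector $\bp=(p_1,\ldots,p_P)$ of even polynomials in these $O(m)$ variables, define
\[
F_{\bp}:=\sum_{l=1}^P(l+p_l)\,g_{2l-1}\,g_{2l}.
\]
Given $\mathcal F_{\cT}$, the $p_l$ are constants and the $g_l$ are independent. For $|\cT|\le r$ and $j\le2P$, Lemma~\ref{le:form} therefore gives
\begin{equation}\label{eq:moments}
\E[F_{\bp}^j\,|\,\mathcal F_{\cT}]=\sum_{j_1+\cdots+j_P=j}\binom{j}{j_1,\ldots,j_P}\prod_{l=1}^P(l+p_l)^{j_l}\,G_{2l-1,j_l}\,G_{2l,j_l}.
\end{equation}
This vanishes for odd $j$. For $j=2i$, denote it by $\Psi_i(\bp)$. It is an even polynomial that does not depend on $\cT$. Let $\bPsi:=(\Psi_1,\ldots,\Psi_P)$. The goal is to make $\Pi\bPsi(\bp)$ negligible.

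Replace each $G_{l,j}$ in \eqref{eq:moments} by $\gamma_j$, and regard $\bp$ as a real vector. This gives the even moments of $\sum_l(l+p_l)z_{2l-1}z_{2l}$, where the $z_l$ are independent standard Gaussian variables. Let $\bA$ be the Jacobian of these $P$ moments at $\bp=\mathbf 0$.

The matrix $\bA$ is invertible. Indeed, the cumulant generating function of the sum is $-\frac12\sum_l\log(1-(l+p_l)^2t^2)$, so its cumulant of order $2i$ is $(2i-1)!\sum_l(l+p_l)^{2i}$. The Jacobian of the cumulants has entries $(2i)!\,l^{2i-1}$, and is a scaled Vandermonde matrix. The passage from cumulants to moments has a triangular Jacobian with unit diagonal.

For $\bp$ and $\bp'$ with small even entries, integrating the derivative of \eqref{eq:moments} along the segment between them gives
\begin{equation}\label{eq:linear}
\bPsi(\bp')-\bPsi(\bp)=(\bA+\bB)(\bp'-\bp).
\end{equation}
Each entry of $\bB$ is a fixed polynomial, without constant term, in the $p_l$, the $p_l'$, and the differences $G_{l,j}-\gamma_j$. The entries of $\bB$ are thus small.

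\emph{Step 2: tuning the gains.} Starting from $\bp^0=\mathbf 0$, iterate
\[
\bd^t:=\Pi\bPsi(\bp^t),\qquad \bp^{t+1}:=\bp^t-\bA^{-1}\bd^t.
\]
All iterates are even and lie in the range of $\Pi$. For $t\le R$, their degrees are bounded independently of $m$. We claim that $\|\bd^t\|_*=O(\lambda^{-t-1})$ for $t\le R$, where the norm of a vector is the largest norm of an entry.

For $t=0$, this holds because $\bPsi(\mathbf 0)$ is a constant plus a small polynomial, and $\Pi$ removes constants. If it holds up to $t$, then $\bp^t$ and $\bp^{t+1}$ are small. Applying $\Pi$ to \eqref{eq:linear} and using $\Pi\bd^t=\bd^t$ gives
\[
\bd^{t+1}=-\Pi\big(\bB\bA^{-1}\bd^t\big).
\]
The claim for $t+1$ now follows from \eqref{eq:algebra}.

\emph{Step 3: truncation.} The degree of $\bp^R$ may far exceed $P$. Let $\bp$ be its projection onto degrees at most $R$. By the definition of the weighted norm,
\[
\|\bp-\bp^R\|\le\lambda^{-R}\|\bp^R\|_*=O(\lambda^{-R}).
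\]
The vector $\bp$ is small and even, so \eqref{eq:linear} and Lemma~\ref{le:hyper} give $\|\Pi\bPsi(\bp)\|=O(\lambda^{-R})$. For $|\cT|\le r$, we have
\[
\E[F_{\bp}^{2i}\,|\,\bx_{\cT}]-\E[F_{\bp}^{2i}]=\E[\Psi_i(\bp)\,|\,\bx_{\cT}]-\E[\Psi_i(\bp)]=\E[\Pi\Psi_i(\bp)\,|\,\bx_{\cT}].
\]
Also, $\|F_{\bp}\|^2=\sum_ll^2+O(1/\lambda)$. Hence $F:=F_{\bp}/\|F_{\bp}\|$ has zero mean, unit norm, and $\E[F^{2P}]=O(1)$, and it satisfies
\begin{equation}\label{eq:matched}
\big\|\E[F^j\,|\,\bx_{\cT}]-\E[F^j]\big\|=O(\lambda^{-R})\qquad\text{for }j\le2P,\ |\cT|\le r.
\end{equation}
Its degree is at most $R+8r=P$. Each $p_l$ has $O(m^r)$ monomials, since each of them involves at most $r$ of the $O(m)$ variables. So $F$ has $O(m^{3r})$ terms.

\emph{Step 4: from moments to densities.} Let $f$ be $m^{-1/2}$ times the sum of $m$ copies of $F$ on disjoint variables. It has the stated order, size, mean, and norm.

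Given $\bx_{\cT}$, the copies remain independent, and at most $r$ of them have an altered law. Restore these laws one at a time. Convolution with a probability measure does not increase $L^1$ distances. It therefore suffices to bound, for a single copy,
\begin{equation}\label{eq:onecopy}
\E\int\Big|\E\big[\varphi(y-F/\sqrt m)\,\big|\,\bx_{\cT}\big]-\E\big[\varphi(y-F/\sqrt m)\big]\Big|\,dy.
\end{equation}
Expand $\varphi(y-u)$ in powers of $u$ up to order $2P-1$. All derivatives of $\varphi$ are integrable, and the remainder has $L^1(dy)$ norm $O(u^{2P})$. By \eqref{eq:matched}, the polynomial part contributes $O(\lambda^{-R})$ to \eqref{eq:onecopy}. The remainder contributes $O(m^{-P})$, which is smaller. Since $\lambda^{-R}=m^{-(P-8r)/24}$, this proves \eqref{eq:hide}.
\end{IEEEproof}

\end{document}
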